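\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\G}{\mathcal G}
\newcommand{\T}{\mathcal T}

\title{Linear regression with an arbitrary model for the noise:\\ The exact reward of the best estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much can be gained over the ordinary least squares estimator (OLSE) from knowledge about the noise, when the $d$ covariates are Gaussian. The $n$ errors may be arbitrarily dependent, and their joint law may be known only to lie in an arbitrary class. We only require that $n$, the second moment and the Fisher information be at most $\exp(d^c)$ for a universal $c>0$. We attach to the noise an effective dimension at each scale $r$, computed from its Gaussian convolutions, and prove that accuracy $r$ is attainable exactly when this effective dimension exceeds $d$, up to factors $1+o(1)$ in $r$ and $d$. The optimal estimator needs neither the scale of the noise nor the covariance of the covariates. For independent errors from a scale family we obtain a finite-sample efficiency that extends the classical one to non-regular densities. For stationary ergodic errors we obtain the minimax error without any mixing condition.

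Keywords: linear regression, minimax estimation, dependent noise, entropy, scale family
\end{abstract}

\section{Introduction}

\subsection{Motivation and background}
Balabdaoui and Leclerc \cite{BL} study linear regression with independent errors whose density $f$ is known up to a scale. For symmetric and regular $f$, fixed $d$ and $n\to\infty$, they show that the maximum likelihood estimator needs only a fraction
\begin{equation}\label{eta0}
\eta=\Big(\int t^2f(t)\,dt\int\frac{f'(t)^2}{f(t)}\,dt\Big)^{-1}
\end{equation}
of the observations needed by the OLSE. The underlying question is what knowledge of the noise is worth, and their own examples show that \eqref{eta0} answers only part of it. The formula does not apply to the shifted exponential errors in their simulations. For their symmetric Gamma and Weibull families, $\eta$ tends to $0$ as the shape parameter grows, although no estimator can work with fewer than $d$ observations. Moreover, a scale family of independent errors is only one form of knowledge. One may know instead that the errors follow a nonlinear time series, satisfy some constraints, or belong to a nonparametric class.

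For Gaussian covariates we give one answer that covers all these situations. Add white Gaussian noise of standard deviation $r$ to the error vector, and record the negative log-density of the result as a function of $\log r$. The slope of the greatest convex minorant of this function is the number of regression coefficients that can be estimated with accuracy $r$.

\subsection{Optimal estimation with non-Gaussian noise: literature review}
For a known noise law, the best equivariant estimator is a Bayes rule for the flat prior, as in the work of Pitman \cite{Pit}. The difficulty is to compute its error.

One line of work considers independent errors with a fixed law, and $n$ proportional to $d$. The optimal convex M-estimator and its error are studied in \cite{BBEY,AG}, see also \cite{DM}. The Fisher information of a Gaussian convolution of the noise appears there. Barbier et al.\ \cite{Bar} prove the replica formula for the Bayes risk under a product prior, without convexity. For independent errors, our variational problem is the formal flat-prior limit of theirs. The idea that such formulas should depend on a law only through its Gaussian convolutions is put forward by Reeves \cite{Ree}, and Chen and Xia \cite{CX} prove formulas of this kind for multi-layer models. All these proofs use independence built into the model. They also have an error $o(n)$, which gives no information when $d=o(n)$.

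A second line of work gives finite-sample bounds for independent errors. Gupta et al.\ \cite{GLPV} use a smoothed Fisher information for location. Compton and Valiant \cite{CV} show that the Hellinger modulus does not give the rate for every known density. For regression, Compton and Schramm \cite{CS} show that it does for mixtures of a few symmetric log-concave densities, up to logarithmic factors. Their upper bounds allow every $d$, sub-Gaussian covariates and an unknown density.

Arbitrary laws are treated in compressed sensing by Jalal et al.\ \cite{JKDP}, up to a constant factor in the number of measurements. Regression amounts to observing $n-d$ measurements of the noise, so a constant factor in that number does not determine $d$. To our knowledge, no sharp result was available for an arbitrary noise vector, even with $n$ proportional to $d$.

\subsection{Contributions and organization of the paper}
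\begin{enumerate}
\item We determine the minimax accuracy for an arbitrary class of laws of the noise vector, with the sharp constant (Theorem \ref{main}).
\item We compute the integrated likelihood up to a factor $e^{o(d)}$, for almost every realization of an arbitrary noise, even when $n$ is much larger than any power of $d$ (Theorem \ref{lik}). No independence or concentration of the noise is assumed.
\item We construct an optimal estimator which uses neither the scale of the noise nor the covariance of the covariates (Theorem \ref{est}).
\item We deduce the finite-sample counterpart of \eqref{eta0}, and the minimax error for stationary ergodic noise.
\end{enumerate}
Section \ref{s2} contains the general results and Section \ref{s3} the comparison with the OLSE. Standard tools are collected in Appendix A, and all proofs are in Appendix B.

\section{Optimal estimation with an arbitrary model for the noise}\label{s2}

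\subsection{Context and assumptions}
We observe an $n\times d$ matrix $X$ and
\[
Y=X\beta_0+\epsilon\in\R^n ,
\]
where the noise vector $\epsilon$ has law $\mu$. The letters $C$ and $c$ denote positive universal constants, which may change from line to line. The number $L$ is larger than a universal constant. We assume the following.
\begin{description}
\item[(A1)] The rows of $X$ are i.i.d.\ $\mathcal N(0,\Sigma)$ with $\Sigma$ positive definite, and $X$ is independent of $\epsilon$.
\item[(A2)] The law $\mu$ has a density $p$ on $\R^n$, with $\E|\epsilon|^2\le e^L$ and $\int|\nabla p|^2/p\le e^L$.
\item[(A3)] $n\le e^L$ and $d\ge L^{300}$.
\end{description}
The exponent in (A3) has not been optimized. Assumption (A2) only limits the range of scales present in the noise. For instance, if $n\le e^{L/2}$, every random or deterministic vector satisfies the Fisher information bound after white Gaussian noise of standard deviation $e^{-L/4}$ is added.

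Put $\|b\|_\Sigma^2=b^T\Sigma b$. Knowledge about the noise is described by a class $\mathcal P$ of laws satisfying (A2). The quantity of interest is
\[
S_{\mathcal P}(r)=\sup_{\widehat\beta}\ \inf_{\beta_0\in\R^d,\ \mu\in\mathcal P}\ \P\big(\|\widehat\beta-\beta_0\|_\Sigma\le r\big),
\]
where estimators may be randomized.

\subsection{The minimax accuracy}
Let $Z\sim\mathcal N(0,I_n)$ be independent of $\epsilon$, and let $\mu_t$ be the density of $\epsilon+\sqrt tZ$. Define the \emph{potential} and the \emph{effective dimension} by
\begin{equation}\label{UD}
U(r)=-\E\big[\log\mu_{r^2}(\epsilon+rZ)\,\big|\,\epsilon\big],\qquad
\D_\mu(r)=\sup_{0<a\le r}\ \inf_{b>r}\ \frac{U(b)-U(a)}{\log(b/a)} .
\end{equation}
Both are functions of the realized noise $\epsilon$, and neither involves the design. The second expression is the usual max--min formula for the slope of a greatest convex minorant.

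\begin{theorem}\label{main}
Assume (A1)--(A3) for every law in $\mathcal P$, and let $\delta=C/L$. For every $r>0$,
\[
\inf_\mu\ \mu\Big\{\D_\mu\big((1-\delta)r\big)\ge(1+\delta)d\Big\}-\delta\ \le\ S_{\mathcal P}(r)\ \le\
\inf_\mu\ \mu\Big\{\D_\mu\big((1+\delta)r\big)\ge(1-\delta)d\Big\}+\delta ,
\]
where the infima are over the finite mixtures $\mu$ of laws in $\mathcal P$. This holds whether $\Sigma$ is known or not.
\end{theorem}

For a single law, the best probability of reaching accuracy $r$ is thus essentially $\mu\{\D_\mu(r)\ge d\}$. The dependence on $\epsilon$ cannot be removed, since $\mu$ may be a mixture of an easy and a hard law.

Theorem \ref{main} rests on a formula for the integrated likelihood. Put
\[
\Psi(k)=\sup_{r>0}\{k\log r-U(r)\}.
\]

\begin{theorem}\label{lik}
Assume (A1) with $\Sigma=I_d$, (A2), and $L^{300}/2\le d\le n\le e^L$. With probability at least $1-C/L$,
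\[
\Big|\log\int_{\R^d}p(Y-Xb)\,db-\Psi(d)-\frac d2\log\frac{2\pi e^2}{d}\Big|\le\frac{Cd}{L^{15}} .
\]
\end{theorem}

The proof exchanges covariates for white noise. It never isolates one observation, which is why the coordinates of $\epsilon$ need no structure. The lower bound is a Gaussian relative of an entropy inequality of Samorodnitsky \cite{Sam}. The upper bound uses a maximum principle, an idea taken from the Hamilton--Jacobi approach to mean-field models \cite{Mou,CX}. We apply it separately to each value of $\epsilon$, and then condition on the location of the maximum.

\subsection{An optimal estimator}
Put $d_1=d+\lceil d/L\rceil$, and suppose $d_1<n$. Otherwise the bounds below are trivial, because $\D_\mu\le n$.
\begin{enumerate}
\item Append $d_1-d$ artificial columns with independent $\mathcal N(0,1)$ entries to $X$, and call the result $\widetilde X$.
\item Draw $\lceil\exp(d/L^8)\rceil$ independent vectors from the density proportional to $b\mapsto p(Y-\widetilde Xb)$ on $\R^{d_1}$. If this function cannot be normalized, take all the vectors equal to the OLSE. List all averages of $\lceil L^3\rceil$ of these vectors.
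\item Select the listed vector whose artificial coordinates have the smallest norm, and return its first $d$ coordinates.
\end{enumerate}
The artificial coefficients are known to be zero, so their estimates measure the error of each listed vector. Artificial covariates have been used for tuning in \cite{WBS}, and random projections for measuring errors in \cite{Ward}.

Step 3 does not use the noise law, so lists built from different laws can be pooled. If the law is known only up to a scale, let $\widehat s$ be the norm of the least squares residual for $\widetilde X$. We then pool the lists for the densities $s^{-n}p(\cdot/s)$, over all $s$ with $\log s\in e^{-3L}\mathbb Z$ and $|\log(s/\widehat s)|\le4L$.

\begin{theorem}\label{est}
Assume (A1)--(A3), and let $\delta=C/L$. For all $r>0$, $\beta_0$ and $\Sigma$, the estimator above satisfies
\[
\P\big(\|\widehat\beta-\beta_0\|_\Sigma\le(1+\delta)r\big)\ge\mu\{\D_\mu(r)>d_1\}-\delta .
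\]
If $Y=X\beta_0+s_0\epsilon$ with $s_0>0$ unknown, the pooled estimator satisfies the same bound for $\|\widehat\beta-\beta_0\|_\Sigma/s_0$.
\end{theorem}

\section{Relative efficiency with respect to the OLSE}\label{s3}

\subsection{Independent errors from a scale family}
Let the errors be i.i.d.\ with density $s_0^{-1}f(\cdot/s_0)$. We assume that $f$ has mean $0$, variance $1$, and total variation $V<\infty$ as a function on $\R$. It may be asymmetric, multimodal and discontinuous. Let $h(r)$ and $I(r)$ be the entropy and the Fisher information of $f*\mathcal N(0,r^2)$, and put
\[
\kappa(r)=\sup_{0<a\le r}\ \inf_{b>r}\ \frac{h(b)-h(a)}{\log(b/a)} .
\]
Since $rh'(r)=r^2I(r)$, this is the isotonic regression of $r^2I(r)$ on the logarithmic scale.

\begin{corollary}\label{iid}
Assume (A1), $V\le e^L$, $e^{-L}\le r\le1$ and $L^{301}\le d\le e^L$. Let $\delta=C/L$.
\begin{description}
\item[(i)] If $n\ge(1+\delta)d/\kappa(r)$, an estimator that uses neither $s_0$ nor $\Sigma$ satisfies $\P(\|\widehat\beta-\beta_0\|_\Sigma\le rs_0)\ge1-\delta$ for all values of the parameters.
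\item[(ii)] If $n\le(1-\delta)d/\kappa(r)$, every estimator satisfies $\inf_{\beta_0}\P(\|\widehat\beta-\beta_0\|_\Sigma\le rs_0)\le\delta$, even if it uses $s_0$ and $\Sigma$.
\end{description}
\end{corollary}

\subsection{Quantifying the gain}
The OLSE has mean squared error $s_0^2d/(n-d-1)$, so it needs about $d(1+r^2)/r^2$ observations for accuracy $rs_0$. By Corollary \ref{iid}, the best estimator needs the fraction
\[
\eta(r)=\frac{r^2}{(1+r^2)\,\kappa(r)}
\]
of this number.

\begin{proposition}\label{gain}
\begin{description}
\item[(i)] $r^2/(1+r^2)\le\eta(r)\le1$, and $\eta(r)=1$ if and only if $f$ is Gaussian.
\item[(ii)] As $r\to0$, $\eta(r)$ tends to \eqref{eta0}, read as $0$ when the Fisher information is infinite.
\item[(iii)] For the shifted exponential density, $\kappa(r)\sim c_*r$ as $r\to0$. Here $c_*=\int\varphi^2/\Phi\approx0.903$, where $\varphi$ and $\Phi$ are the standard normal density and distribution function.
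\item[(iv)] For the symmetric Gamma and Weibull families of \cite{BL} and fixed $r$, $\eta(r)\to r^2/(1+r^2)$ as the shape parameter tends to infinity.
\end{description}
\end{proposition}

By (iii), the minimax error for exponential noise is $(1+o(1))s_0d/(c_*n)$ when $n/d\to\infty$ and $\log n\le d^c$. By (iv), the unbounded gain that \eqref{eta0} suggests for the two bimodal families is capped at any given accuracy. In the limit, the number of observations needed is the number of unknowns.

\subsection{When the errors are dependent}
Let $(\epsilon_i)_{i\ge1}$ be a stationary ergodic sequence with a known law and finite variance. Suppose that the Fisher information of $(\epsilon_1,\dots,\epsilon_n)$ is $O(n)$. This holds, for example, for the sum of any such sequence and independent white Gaussian noise. Let $\bar h(r)$ be the entropy rate of $(\epsilon_i+rZ_i)_{i\ge 1}$.

\begin{corollary}\label{erg}
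Assume (A1), let $d/n\to\theta\in(0,1)$, and suppose that $\bar h(r)-\theta\log r$ has a unique minimizer $r_\theta$. Then the minimax probability of reaching accuracy $r$ tends to $1$ for $r>r_\theta$ and to $0$ for $r<r_\theta$.
\end{corollary}

\section{Conclusions}
With Gaussian covariates, the value of any knowledge about the noise is described by the effective dimension \eqref{UD}. The classical efficiency is the limit of a special case, and an unknown scale costs nothing to first order. The results have three limitations. They do not cover fixed $d$. The proofs use the Gaussian design throughout. Finally, the estimator is not computationally efficient, and we make no claim about the part of the gain that is attainable in polynomial time.

\section*{Appendix A: Notation and standard facts}
We write $h(\cdot)$ and $h(\cdot\,|\,\cdot)$ for the differential entropy of random vectors, $|\cdot|$ for the Euclidean norm, and $X^+=(X^TX)^{-1}X^T$. The information inequalities in (F1) can be found in \cite{DCT}. For (F2), the Efron--Stein inequality and the Gaussian Poincar\'e inequality, see \cite{BLM}.

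\begin{description}
\item[(F1)] Let $y\in\R^N$ have a finite second moment. Then $\frac d{dt}h(y+\sqrt tZ)=J(t)/2$, where $J(t)$ is the Fisher information of $y+\sqrt tZ$. The function $J$ is non-increasing, and $J(t)\le\min(N/t,J(0))$. Fisher information is convex in the law and does not increase under orthogonal projection. A density on $\R$ with Fisher information $J$ is bounded by $\sqrt J$ and has entropy at least $\frac12\log(2\pi e/J)$.

\item[(F2)] A $1$-Lipschitz function of a standard Gaussian vector exceeds its median by $x$ with probability at most $e^{-x^2/2}$. If $Q$ is a uniformly distributed $m\times d$ matrix with orthonormal rows and $0<x<1$, then $|Qb|/(|b|\sqrt{m/d})\in[1-x,1+x]$ with probability at least $1-2e^{-cmx^2}$.

\item[(F3)] Suppose $\E e^{-w}\le1$. Then $\P(w\le-x)\le e^{-x}$, $\E w_-\le1$ and $\P(w\ge2)\le\E w$. If also $w\le B$ with $B\ge0$, then $\E w^2\le2(1+B)\E w$. The last two claims hold because $e^{-w}-1+w$ has mean at most $\E w$ and dominates both $\mathbf 1_{w\ge2}$ and $w^2/(2+2w_+)$.

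\item[(F4)] For a Borel set $A$ such that neither $A$ nor its complement is null, $y\mapsto\Phi^{-1}(\P(y+\sqrt\tau Z\in A))$ is $\tau^{-1/2}$-Lipschitz. This is the Neyman--Pearson lemma for two Gaussian shifts.

\item[(F5)] Let $y\in\R^K$ satisfy $\E|y|^{1/2}\le e^{CL}$ and $\P(|y|^2>K\sigma^2)\le\zeta$, where $|\log\sigma|\le CL$ and $\zeta\ge e^{-L}$. Then
\[
h(y)\le\tfrac K2\log(2\pi e\sigma^2)+CKL\zeta+1 .
\]
To see this, bound $h(y)$ by the cross-entropy with the equal mixture of $\mathcal N(0,\sigma^2I)$ and $\prod_i\frac12(1+|y_i|)^{-2}$. Keep the first component when $|y|^2\le K\sigma^2$ and the second otherwise.
\end{description}

\section*{Appendix B: Proofs}

\subsection*{B.1 Preliminaries}
Let $X_k$ consist of the first $k$ columns of an $n\times n$ standard Gaussian matrix. Let $\epsilon_t=\epsilon+B_t$, where $B$ is an independent Brownian motion in $\R^n$. Call a law $\nu$ \emph{admissible} if $\nu=\mu(\cdot\,|E)$ with $\mu(E)\ge e^{-3L}$. Such a law has $\E_\nu|\epsilon|^2\le e^{4L}$. With $\nu_t$ the density of $\epsilon_t$ under $\nu$, put
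\[
\ell_\nu(k,t)=\log\int_{\R^k}\nu_t(\epsilon_t+X_kb)\,db,\qquad G_\nu(k,t)=\E_\nu\ell_\nu(k,t),\qquad g(k,t)=\E[\ell_\mu(k,t)\,|\,\epsilon].
\]
Thus $g(0,r^2)=-U(r)$, and Theorem \ref{lik} concerns $\ell_\mu(d,0)$. Under $\nu$, the difference $\ell_\nu-\ell_\mu$ is at most $3L$. Its mean is a relative entropy, hence non-negative. Therefore
\begin{equation}\label{transfer}
\E_\nu g\le G_\nu\le\E_\nu g+3L,\qquad\E_\nu|\ell_\nu-\ell_\mu|\le6L .
\end{equation}

Let $y_t$ be the projection of $\epsilon_t$ on the orthogonal complement of the columns of $X_k$, and let $q_t$ be its density given $X_k$. Then $\ell_\nu(k,t)=\log q_t(y_t)-\frac12\log\det X_k^TX_k$. By (F1), $G_\nu(k,\cdot)$ is convex, and
\[
\partial_tG_\nu(k,t)=-\tfrac12J_\nu(k,t),\qquad J_\nu(k,t):=\E_\nu|\nabla\log q_t(y_t)|^2\le n/t,\qquad J_\mu(k,t)\le e^L .
\]
For $0\le t<\tau$, direct integration gives $\E[q_\tau(y_\tau)/q_t(y_t)]\le1$. Together with Jensen's inequality, this yields
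\begin{equation}\label{w}
\E_\mu e^{-w}\le1\quad\text{and}\quad\E_\mu w\le\tfrac12(\tau-t)e^L
\end{equation}
both for $w=\ell_\mu(k,t)-\ell_\mu(k,\tau)$ and for $w=g(k,t)-g(k,\tau)$. We use the grids
\[
\T=\{e^{j/n}:j\in\mathbb Z\}\cap[e^{-10L},e^{10L}],\qquad\T'=\T\cap[e^{-5L},e^{5L}],\qquad t_0=\min\T .
\]

\begin{lemma}\label{pot}
\begin{description}
\item[(a)] $U(r)-n\log r$ is non-negative and non-increasing. In particular $\D_\mu\le n$.
\item[(b)] Fix $a\ge0$. With probability at least $1-e^{-L}$, $U(b)\ge U(a)-CL-|\log b|$ for all $b>a$.
\item[(c)] With probability at least $1-Ce^{-L}$, $\Psi(k)\le CL+\max_{r^2\in\T'}\{k\log r-U(r)\}$ for all $k\in[1,n]$.
\end{description}
\end{lemma}

\paragraph{Proof.}
(a) We have $U(r)=\frac n2\log(2\pi er^2)+\mathrm{KL}(\mathcal N(\epsilon,r^2I)\,\|\,\mu_{r^2})$. The relative entropy is non-increasing in $r$ by data processing.

(b) Let $b_j=e^{j/n}>a$. By \eqref{w} and (F3), $U(b_j)<U(a)-3L-|j|/n$ has probability at most $e^{-3L-|j|/n}$. Sum over $j$. For $b\in(b_{j-1},b_j]$, part (a) gives $U(b)\ge U(b_j)-1$.

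(c) By \eqref{w} and (F3), $U(e^{-2L})\le U(0)+2$ except with probability $e^{-L}$. With (b) for $a=0$, this shows that radii below $e^{-2L}$ improve the value of $k\log r-U(r)$ at $e^{-2L}$ by at most $CL$. By convexity, the relative entropy in (a) is at most $(|\epsilon|^2+e^L)/r^2$. At $r=e^{2L}$ this is at most $1$, except with probability $e^{-L}$. As $k\le n$, larger radii then improve the value by at most $1$. Finally, by (a), rounding $r^2$ up to $\T'$ loses at most $1$. \hfill$\Box$

\medskip
For $k+m\le n$, let $v$ be the last $m$ coordinates of $X_{k+m}^+\epsilon_t$. Let $\G$ be generated by $X_{k+m}$ and the residual $\epsilon_t-X_{k+m}X_{k+m}^+\epsilon_t$. Given $\G$, the vector $X_{k+m}^+\epsilon_t$ has density proportional to $b\mapsto\nu_t(\text{residual}+X_{k+m}b)$. Integrating out $k$ coordinates shows that the density $\pi$ of $v$ given $\G$ satisfies
\begin{equation}\label{incr}
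\ell_\nu(k+m,t)-\ell_\nu(k,t)=-\log\pi(v),\qquad G_\nu(k+m,t)-G_\nu(k,t)=h(v\,|\,\G).
\end{equation}

\begin{lemma}\label{basic}
Let $\nu$ be admissible and $e^{-10L}\le t\le e^{10L}$, or let $(\nu,t)=(\mu,0)$. Then
\begin{description}
\item[(a)] $G_\nu(\cdot,t)$ is convex, and $G_\nu(k+1,t)-G_\nu(k,t)\ge\frac12\log(2\pi e/J_\nu(k,t))$;
\item[(b)] $\E_\nu|v|^{1/2}\le e^{CL}$ and $\E_\nu(\ell_\nu(k+1,t)-\ell_\nu(k,t))^2\le CL^2$;
\item[(c)] $\E_\nu\mathrm{Var}(\ell_\nu(k,t)\,|\,\epsilon)\le CkL^2+tJ_\nu(k,t)$.
\end{description}
\end{lemma}

\paragraph{Proof.}
(a) For $m=2$ the coordinates of $v$ are exchangeable, so $h(v\,|\,\G)\le2h(v_2\,|\,\G)$. By \eqref{incr} this is convexity. For $m=1$, the score of $\pi$ at $v$ is the inner product of $\nabla\log q_t(y_t)$ with column $k+1$, which is independent of it. So the mean Fisher information of $\pi$ is $J_\nu(k,t)$. Apply (F1) and Jensen's inequality.

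(b) Each diagonal entry of $(X_j^TX_j)^{-1}$ has the law of $1/\chi^2_{n-j+1}$, whose moment of order $1/4$ is bounded. This gives the first claim. For the second, take $m=1$. By (F1), $\E\pi(v)^2\le J_\nu(k,t)\le e^{CL}$, which controls the positive part of $\log\pi(v)$. For the negative part, the event $\pi(v)\le\frac12e^{-x}(1+|v|)^{-2}$ has probability at most $e^{-x}$, and $\E\log^2(2+|v|)\le CL^2$.

(c) Apply the Efron--Stein inequality to the $k$ columns and $B_t$. Each column contributes at most $CL^2$, by (b) and comparison with the function in which that column is omitted. The contribution of $B_t$ is at most $tJ_\nu(k,t)$ by the Poincar\'e inequality. \hfill$\Box$

\subsection*{B.2 Proofs for Section \ref{s2}}
In the next lemma and in the proof of Theorem \ref{lik}, the assumptions of that theorem are in force, and
\[
\zeta=L^{-17},\qquad K=\lceil L^{60}\rceil,\qquad d_0=\lceil\zeta d\rceil .
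\]
The lemma says that the inequality of Lemma \ref{basic}(a) is nearly an equality at a point where the potential touches a supporting line.

\begin{lemma}\label{key}
Let $\nu=\mu(\cdot\,|E)$ be admissible, $k\le d-d_0$, $M=d-k$ and $t\in\T'$. Suppose that
\begin{equation}\label{touch}
g(k,t)-g(k,\tau)\ge\tfrac M2\log(\tau/t)\qquad\text{for all }\epsilon\in E\text{ and }\tau\in\T .
\end{equation}
Then $G_\nu(k+K,t)-G_\nu(k,t)\le\frac K2\log(2\pi et/M)+CKL\zeta$.
\end{lemma}

\paragraph{Proof.}
We work under $\nu$. All densities and entropies are conditional on $X_k$, and all probabilities are averaged over it. Identify the orthogonal complement of $X_k$ with $\R^{n-k}$, and note that $n-k\ge M\ge K$. Write $y=y_t$. Let $X'$ be the projection of the next $K$ columns, a standard Gaussian matrix independent of $y$. Put $v=(X')^+y$ and $\G=\sigma(X_k,X',y-X'v)$. As in \eqref{incr}, the quantity to be bounded is $h(v\,|\,\G)$. Let $\pi$ be the density of $v$ given $\G$.

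Round $\zeta^2$ and $\zeta^3$ up to multiples $\gamma$ and $\gamma'$ of $1/n$. Put $s=t(e^\gamma-1)$ and $s'=t(e^{\gamma'}-1)$, so that $s'\le C\zeta s$.

\emph{Step 1: consequences of \eqref{touch}.}
Write $G(\tau)=G_\nu(k,\tau)$ and $J(\tau)=J_\nu(k,\tau)$. By \eqref{transfer}, \eqref{touch} and $3L\le\gamma^2M$,
\[
G(\tau)\le G(t)-\frac M{2t}(\tau-t)+C\gamma^2M\qquad\text{for }\tau=te^{-\gamma}\text{ and }\tau=te^{2\gamma}.
\]
By convexity, the first bound gives $J(t)\le(1+C\gamma)M/t$, and hence $G(t+s)\ge G(t)-(1+C\gamma)sM/(2t)$. Combining this with the second bound gives $J(t+s)\ge(1-C\gamma)M/t$. Therefore
\begin{equation}\label{flat}
G(t)-G(t+s)-\tfrac s2J(t+s)\le C\gamma^2M .
\end{equation}
Since $\tau J(\tau)\le2M$ for $\tau\in[t,t+s]$, Lemma \ref{basic}(c) and \eqref{transfer} give $\E|\ell_\nu(k,\tau)-g(k,\tau)|\le CL\sqrt d$ for these $\tau$. We have $L\sqrt d/\zeta\le\zeta\gamma'M$. By Markov's inequality and \eqref{touch}, with probability at least $1-C\zeta$,
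\begin{equation}\label{info}
\log\frac{q_t(y)}{q_{t+s}(y_{t+s})}\ge(1-C\zeta)\frac{\gamma M}2,\qquad
\log\frac{q_t(y)}{q_{t+s'}(y_{t+s'})}\ge x:=\frac{\gamma'M}4 .
\end{equation}

\emph{Step 2: localization.}
Let $v'$ be a second draw from $\pi$, independent of $v$ given $\G$. We show that
\begin{equation}\label{loc}
\P(|v-v'|^2>2s')\le C\zeta .
\end{equation}
Call $y$ \emph{good} if $|\log q_t(y)|\le e^{3L}$ and, given $y$, the second inequality in \eqref{info} has probability at least $3/4$. The bound $q_t\le(2\pi t)^{-(n-k)/2}$ and the second moment of $y$ give $\E|\log q_t(y)|\le CnL$. So $y$ is good with probability at least $1-C\zeta$.

Fix $b\in\R^K$ with $|b|^2\ge2s'$, and an integer $j$. Let $A=\{q_t\ge e^j\}$ and $u(z)=\P(z+\sqrt{|b|^2-s'}\,Z\in A)$. Then $\int u=\mathrm{vol}(A)\le e^{-j}$, so
\[
\E\big[u(y_{t+s'})\,\mathbf 1\{q_{t+s'}(y_{t+s'})\le e^{j+1-x}\}\big]\le e^{1-x}.
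\]
By Markov's inequality, outside a set of probability $Ce^{-x/2}$, every good $y$ with $\lfloor\log q_t(y)\rfloor=j$ satisfies
\[
\P\big(u(y_{t+s'})\le e^{-x/2}\,\big|\,y\big)\ge1/2 .
\]
We may assume that $A$ is not null. For such $y$, the function $z\mapsto\Phi^{-1}(u(y+\sqrt{s'}z))$ is $1$-Lipschitz by (F4), and its median is at most $-\sqrt x/2$. By (F2),
\[
\P(y+X'b\in A\,|\,y)=\E[u(y_{t+s'})\,|\,y]\le2e^{-x/32}.
\]
Summing over $j$, we obtain $\P(y\text{ good},\ q_t(y+X'b)\ge q_t(y))\le e^{CL-x/32}$.

The vectors $y$ and $y'=y+X'(v'-v)$ are exchangeable. At the cost of a factor $2$, we may therefore intersect the event in \eqref{loc} with $\{q_t(y')\ge q_t(y)\}$. By Lemma \ref{basic}(b), we have $|v-v'|\le e^{CL}$ and $\pi(v')\le e^{KL/\zeta}$ except with probability $C\zeta$. Integrating over $b=v'-v$, the probability in \eqref{loc} is at most
\[
C\zeta+\exp(KL/\zeta+CKL-x/32).
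\]
Since $x\ge d/(4L^{68})$ and $KL/\zeta\le2L^{78}$, this proves \eqref{loc}.

\emph{Step 3: side information.}
Now let $b\sim\mathcal N(0,\frac s{2K}I_K)$ be independent of everything else. By \eqref{loc}, $|v-v'+b|^2\le(1+C\zeta)s/2$ with probability at least $1-C\zeta$. So (F5) gives
\[
h(v+b\,|\,\G)\le h(v-v'+b)\le h(b)+CKL\zeta .
\]
The vector $y+X'b$ is determined by $\G$ and $v+b$. By the chain rule,
\begin{equation}\label{side}
h(v\,|\,\G)=h(v+b\,|\,\G)-h(b)+h(b\,|\,\G,v+b)\le CKL\zeta+h(b\,|\,X',y+X'b).
\end{equation}

\emph{Step 4: estimating $b$.}
Except with probability $\zeta$ we have $|b|^2\le3s/4$. On this event put $W=X'b+\sqrt{s-|b|^2}\,Z'$, where $Z'$ is a new standard Gaussian vector. Given $b$, the pair $(y,y+W)$ has the law of $(y_t,y_{t+s})$.

Given $y+W$, the vector $W/\sqrt s$ has mean $a=-\sqrt s\,\nabla\log q_{t+s}(y+W)$. Its conditional density with respect to $\mathcal N(0,I)$, at the realized point, is $q_t(y)/q_{t+s}(y+W)$. Its log-likelihood ratio with respect to $\mathcal N(a,I)$ is therefore
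\[
\Lambda=\log\frac{q_t(y)}{q_{t+s}(y+W)}-\frac{a^TW}{\sqrt s}+\frac{|a|^2}2 .
\]
We have $\E e^{-\Lambda}\le1$, and $\E\Lambda$ is the left side of \eqref{flat}. By (F3), $\Lambda\le\zeta\gamma M$ with probability at least $1-C\zeta$. Let $u=a/|a|$, or a fixed unit vector if $a=0$, and let $T=u^TW/\sqrt s$. Since $T^2/2\ge|a|T-|a|^2/2$, the first inequality in \eqref{info} gives
\[
T^2\ge(1-C\zeta)\gamma M\qquad\text{with probability at least }1-C\zeta .
\]
Given $(b,y,W)$, Gaussian conditioning shows that $(X')^Tu=Tb/\sqrt s+\xi$ with $\xi\sim\mathcal N(0,I_K-bb^T/s)$. Hence, with probability at least $1-C\zeta$,
\begin{equation}\label{bhat}
\Big|b-\frac{\sqrt s}T(X')^Tu\Big|^2=\frac{s|\xi|^2}{T^2}\le(1+C\zeta)\frac{Kt}M .
\end{equation}

This estimate of $b$ is computed from $X'$, $y+X'b$, $Z'$ and the two numbers $|b|^2/s$ and $1/T$. On the event considered, both numbers lie in $[-1,1]$. Round them to multiples of $e^{-5L}$. The first rounding changes the law of the added noise by at most $e^{-L}$ in total variation. The second moves the estimate by at most $\sqrt s\,e^{-5L}\|X'\|$, which is absorbed in \eqref{bhat}. The rounded pair has entropy at most $CL$. Finally, project the estimate on the ball of radius $\sqrt s$, which does not increase its error on this event, and call the result $\widehat b$. By (F5),
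\[
h(b\,|\,X',y+X'b)\le CL+h(b-\widehat b)\le\tfrac K2\log(2\pi et/M)+CKL\zeta .
\]
Together with \eqref{side}, this proves the lemma. \hfill$\Box$

\paragraph{Proof of Theorem \ref{lik}.}
Put $\Theta=\Psi(d)+\frac d2\log(2\pi e^2/d)$ and $\rho=L^{-15}$. By \eqref{w}, (F3) and Lemma \ref{basic}(c), we have $\E|\ell_\mu(d,0)-g(d,t_0)|\le CL\sqrt d$. It is thus enough to show that $|g(d,t_0)-\Theta|\le C\rho d$ with probability at least $1-C/L$.

We use the following consequence of \eqref{transfer}. If $G_\nu(k,t)-G_\nu(k',t')\le A$ for all admissible $\nu$, then
\begin{equation}\label{pointwise}
\mu\{g(k,t)-g(k',t')>A+3L\}<e^{-3L}.
\end{equation}
Otherwise, conditioning on this event would give a contradiction. There are at most $CLe^{2L}$ pairs $(k,t)$ with $t\in\T$. By Lemma \ref{basic}(b), we may therefore assume that
\begin{equation}\label{lip}
|g(k+1,t)-g(k,t)|\le CL\qquad\text{for all }k<d\text{ and }t\in\T .
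\end{equation}

\emph{Lower bound.}
Fix an admissible $\nu$ and $t\in\T'$. Put $s=(t-t_0)/d$ and $a=\frac12\log(2\pi e^2s)$, so that $|a|\le CL$. Let $\widetilde G(k,\tau)=G_\nu(k\wedge d,\tau)+(k-d)_+a$. For all $k\ge0$,
\[
\widetilde G(k+1,\tau)-\widetilde G(k,\tau)-s\,\partial_\tau\widetilde G(k,\tau)\ge a .
\]
For $k<d$ this follows from Lemma \ref{basic}(a) and $-\log(sJ)\ge1-sJ$. For $k\ge d$ it follows from $\partial_\tau\widetilde G\le0$. Let $N_\lambda$ be a Poisson variable with mean $\lambda$. The inequality shows that $\lambda\mapsto\E\widetilde G(N_\lambda,t-\lambda s)$ has derivative at least $a$ on $[0,d]$. Since $\widetilde G$ is $CL$-Lipschitz in $k$ and $\E|N_d-d|\le\sqrt d$,
\[
G_\nu(d,t_0)\ge G_\nu(0,t)+da-CL\sqrt d .
\]
Replacing $t-t_0$ by $t$ changes $da$ by at most $1$. Apply \eqref{pointwise} for each $t\in\T'$, and then Lemma \ref{pot}(c). This gives $g(d,t_0)\ge\Theta-CL\sqrt d$ with the required probability.

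\emph{Upper bound.}
Put $\phi(M,t)=\frac M2\log(2\pi e^2t/M)+\rho M$, so that $\partial_M\phi=\frac12\log(2\pi et/M)+\rho$. For each $\epsilon$, choose the first maximizer, in a fixed order, of
\[
g(k,t)+\phi(d-k,t)\qquad\text{over }0\le k\le d-d_0\text{ and }t\in\T .
\]
Fix a pair $(k,t)$ with $k\ge K$, and let $E$ be the set of $\epsilon$ for which this pair is chosen. We claim that $\mu(E)<e^{-3L}$. Suppose not, and put $\nu=\mu(\cdot\,|E)$ and $M=d-k$. Maximality in $t$ gives \eqref{touch}. Comparison with $(k-K,t)$, together with \eqref{transfer}, gives
\begin{equation}\label{contra}
G_\nu(k,t)-G_\nu(k-K,t)\ge\frac K2\log\frac{2\pi et}{M+K}+\rho K-3L\ge\frac K2\log\frac{2\pi et}M+\frac{\rho K}2 .
\end{equation}

We check that $t\in\T'$. Each coordinate of $X_k^+\epsilon_t$ has second moment
\[
\frac{\E_\nu|\epsilon_t|^2}{n(n-k-1)}\le\frac{t+e^{4L}}{M-1}.
\]
If $t>e^{5L}$, then \eqref{incr} and the Gaussian bound on entropy contradict \eqref{contra}. So $t\le e^{5L}$. Next, \eqref{touch} gives $g(k,t)-g(k,et)\ge2$ on $E$. By \eqref{w} and (F3), $\mu(E)\le te^L$, so $t\ge e^{-4L}$.

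Lemma \ref{key} now applies. By convexity in $k$, it bounds the left side of \eqref{contra} by $\frac K2\log(2\pi et/M)+CKL^{-16}$. This contradicts \eqref{contra} and proves the claim.

Hence the chosen pair has $k<K$, except with probability $CLe^{-L}$. Compare it with $(d-d_0,t_0)$, and use \eqref{lip} twice. We obtain
\[
g(d,t_0)\le g(0,t)+\phi(d,t)+CL(d_0+K)\le\Theta+C\rho d ,
\]
which completes the proof. \hfill$\Box$

\medskip
The next two proofs use the following implications, valid for $k<k'$ whenever $\Psi(k)$ and $\Psi(k')$ are finite:
\begin{equation}\label{slopes}
\begin{aligned}
\D_\mu(r)>k'&\ \Longrightarrow\ \Psi(k')-\Psi(k)\le(k'-k)\log r,\\
\D_\mu(r)<k&\ \Longrightarrow\ \Psi(k')-\Psi(k)\ge(k'-k)\log r .
\end{aligned}
\end{equation}
Indeed, by \eqref{UD}, in the first case the supremum defining $\Psi(k')$ may be restricted to radii at most $r$. In the second case, the supremum defining $\Psi(k)$ may be restricted to radii larger than $r$.

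\paragraph{Proof of Theorem \ref{est}.}
The list is equivariant in law under translations of the coefficients and invertible linear transformations of the covariates. So we may take $\Sigma=I$ and $\beta_0=0$. Let $v=\widetilde X^+\epsilon\in\R^{d_1}$. Let $\G$ be generated by $\widetilde X$ and the residual, and let $\pi$ be the density of $v$ given $\G$. The vectors drawn by the estimator are $v-v'$, with $v'$ drawn from $\pi$. In this proof, ``likely'' means with probability at least $1-C/L$. Put $m=\lceil d/L^{13}\rceil$ and $\alpha=8mL^2$.

\emph{Step 1: selection.}
The law of the list is invariant under rotations of $\R^{d_1}$, and the list has at most $\exp(d/L^4)$ elements. By (F2) and a union bound, it is likely that every listed $b$ has artificial coordinates of norm $(1\pm1/L)|b|\sqrt{(d_1-d)/d_1}$. The selected vector then has norm at most $1+3/L$ times the smallest norm in the list. It remains to find a listed vector of norm at most $(1+C/L)r$ when $\D_\mu(r)>d_1$.

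\emph{Step 2: decomposition of $\pi$.}
We use a Euclidean version of the density-restoring partition of \cite{GPW}. By Lemma \ref{basic}(b), it is likely that $|v|\le e^{CL}$ and $\pi(v)\le e^{dL^2}$. Restrict $\pi$ to the set defined by these two inequalities. As long as the remaining measure has mass at least $1/L$, consider the ratios $\text{mass}/\text{radius}^\alpha$ over all balls. Take the first ball with rational centre and radius that attains half of the supremum. Remove the measure in this ball, and call it a piece.

A piece of radius $R$ has mass at least $R^\alpha e^{-C\alpha L}$ and at most $e^{dL^2}(2R)^{d_1}$. Since $\alpha\le d/2$, it follows that $R\ge e^{-CL^2}$ and that the mass is at least $e^{-C\alpha L^2}\ge\exp(-Cd/L^9)$. So the procedure stops, and it is likely that $v$ lies in a piece.

Condition on $\G$ and on this piece, with centre $z$ and radius $R$. By construction, $\Delta=(v-z)/R$ satisfies
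\begin{equation}\label{frost}
|\Delta|\le1,\qquad\P(\Delta\in B)\le2\,\mathrm{rad}(B)^\alpha\quad\text{for every ball }B .
\end{equation}
For $|u|\le1$ and $0<x<1$, the cap $\{|\Delta|\le1,\ u^T\Delta\ge x\}$ lies in a ball of radius $\sqrt{1-x^2}$. Hence
\begin{equation}\label{cap}
\P(u^T\Delta\ge x)\le2e^{-\alpha x^2/2}.
\end{equation}
It is likely that at least $\lceil L^3\rceil$ of the draws $v'$ fall in the piece. By \eqref{cap}, the average of the first $\lceil L^3\rceil$ of them has mean squared distance at most $R^2(L^{-3}+C\alpha^{-1/2})\le2R^2L^{-3}$ from $z$. So it is likely that the list contains a vector of norm at most $(1+1/L)R$.

\emph{Step 3: the density of a projection of the piece.}
This step is a weighted form of the energy argument for projections of measures \cite{Mat}. Let $P$ be an independent $m\times d_1$ standard Gaussian matrix, and let $\Delta'$ be an independent copy of $\Delta$.

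Fix $\Delta$ and $\Delta'$, and put $\lambda=|\Delta-\Delta'|$. Write $P(\Delta-\Delta')=\lambda\xi$ and $P(\Delta+\Delta')/2=a\xi+a'\xi'$, where $\xi,\xi'$ are independent standard Gaussian vectors and $a^2+a'^2\le1-\lambda^2/4$. Then
\[
\E\big[e^{|a\xi+a'\xi'|^2/2}\,\big|\,\xi\big]=(1-a'^2)^{-m/2}\exp\frac{a^2|\xi|^2}{2(1-a'^2)}\le(\lambda^2/4)^{-m/2}e^{|\xi|^2/2}.
\]
With this exponential weight, $P(\Delta-\Delta')$ therefore has a density bounded by $(2\pi)^{-m/2}(\lambda^2/2)^{-m}$. Let $f_P$ be the density of $P\Delta$ given $P$. Lebesgue's differentiation theorem and Fatou's lemma give, for almost every $\Delta$,
\[
\E\big[f_P(P\Delta)\,e^{|P\Delta|^2/2}\,\big|\,\Delta\big]\le(2\pi)^{-m/2}\,\E\big[(\lambda^2/2)^{-m}\,\big|\,\Delta\big].
\]
By \eqref{frost}, it is likely that $|\Delta|\ge1-1/L$. For such $\Delta$ we have $\lambda^2/2\ge1-3/L$, unless $|\Delta'|<1-1/L$ or $\Delta^T\Delta'>1/L$. By \eqref{frost} and \eqref{cap}, this exception has probability at most $4e^{-4m}$. Also $\E[(\lambda^2/2)^{-2m}\,|\,\Delta]\le3\cdot4^m$ by \eqref{frost}. By the Cauchy--Schwarz inequality, the expectation on the right is at most $e^{Cm/L}$.

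It is likely that $|P\Delta|^2\ge(1-3/L)m$. By Markov's inequality and rescaling, it is then likely that the density of $Pv$ given $(\G,P)$ and the piece, evaluated at $Pv$, is at most $(2\pi eR^2)^{-m/2}e^{Cm/L}$. Let $\pi_P$ be the density of $Pv$ given $(\G,P)$ only. At the realized point, any density exceeds $L$ times the true conditional density with probability at most $1/L$. So it is likely that
\begin{equation}\label{up}
\pi_P(Pv)\le(2\pi eR^2)^{-m/2}e^{Cm/L}.
\end{equation}

\emph{Step 4: bounding $R$.}
Write $P=(PP^T)^{1/2}Q$, where $Q$ has orthonormal rows, and let $\pi_Q$ be the density of $Qv$ given $(\G,Q)$. By \eqref{incr} and rotation invariance, $(\epsilon,-\log\pi_Q(Qv))$ has the law of $(\epsilon,\ell_\mu(d_1,0)-\ell_\mu(d_1-m,0))$. By Theorem \ref{lik} and \eqref{slopes}, it is likely that $\D_\mu(r)>d_1$ implies
\[
-\log\pi_Q(Qv)\le\frac m2\log\frac{2\pi er^2}{d_1-m}+\frac{Cd}{L^{15}} .
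\]
Moreover, $\pi_P(Pv)=\pi_Q(Qv)\det(PP^T)^{-1/2}$ and $\E\det(PP^T)\le d_1^m$. So it is likely that $\D_\mu(r)>d_1$ implies $\pi_P(Pv)\ge(2\pi er^2)^{-m/2}e^{-Cm/L}$. With \eqref{up}, this gives $R\le(1+C/L)r$ and proves the first statement.

\emph{Step 5: unknown scale.}
The pooled list is still equivariant and has at most $\exp(d/L^4)$ elements, so Step 1 applies to it. The first coordinate of $\epsilon$ has a density bounded by $e^{L/2}$, so it is likely that $e^{-L}\le|\epsilon|\le e^L$. Since $d_1<n$, the ratio $\widehat s/(s_0|\epsilon|)$ is stochastically larger than the absolute value of one coordinate of a uniform unit vector. It is thus likely to lie in $[1/n,1]$. Hence it is likely that the grid point $s$ nearest to $s_0$ is used.

The derivative of $s^{-n}p(\cdot/s)$ in $\log s$ has $L^1$ norm at most $n+\int|x||\nabla p|\le2e^L$. So the laws of $s\epsilon$ and $s_0\epsilon$ are within $e^{-L}$ in total variation, and Steps 2--4 apply to the list built from $s$. \hfill$\Box$

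\paragraph{Proof of Theorem \ref{main}.}
Mixtures of laws in $\mathcal P$ satisfy (A2), by convexity of the Fisher information.

\emph{Lower bound on $S_{\mathcal P}$.}
Consider the convex set of randomized estimators that do not use $\Sigma$ and whose success probability does not depend on $(\beta_0,\Sigma)$. This probability is affine in $\mu$ and $1$-Lipschitz in total variation. For each finite mixture $\mu$, Theorem \ref{est} provides such an estimator with the required success probability. By the minimax theorem, one estimator achieves it simultaneously on any given finite subset of $\mathcal P$, up to an arbitrarily small loss. By (A2), the class $\mathcal P$ is tight and $\|p(\cdot+x)-p\|_1\le|x|e^{L/2}$. So $\mathcal P$ is totally bounded in total variation, and a finite $1/L$-net gives the bound.

\emph{Upper bound on $S_{\mathcal P}$.}
For every mixture $\mu$ we have $S_{\mathcal P}\le S_{\{\mu\}}$, so consider one law and $\Sigma=I$. If $d>n$, then $S_{\{\mu\}}=0$, because the data carry no information along the kernel of $X$. Let $d\le n$ and $v=X^+\epsilon$, and let $\G$ be generated by $X$ and the residual.

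The data consist of $\G$ and $\beta_0+v$. Draw $\beta_0$ uniformly from a ball whose radius tends to infinity. Then $\beta_0+v$ becomes independent of $(X,\epsilon)$ in total variation. It follows that
\[
S_{\{\mu\}}(r')\le\sup_{\widehat v}\P(|v-\widehat v|\le r'),
\]
where $\widehat v$ ranges over $\G$-measurable vectors.

Take $r'=(1-2/L)r$ and $m=\lceil d/L\rceil$. Let $Q$ be an independent uniform $m\times d$ matrix with orthonormal rows. By \eqref{incr}, Theorem \ref{lik}, \eqref{slopes} and (F2), the following holds with probability at least $1-C/L$. If $\D_\mu(r)<d-m$ and $|v-\widehat v|\le r'$, then
\[
\pi_Q(Qv)\le(2\pi er^2/d)^{-m/2}e^{Cd/L^{15}}\qquad\text{and}\qquad|Qv-Q\widehat v|\le(1-1/L)\,r\sqrt{m/d}.
\]
A ball of radius $x$ in $\R^m$ has volume at most $(2\pi ex^2/m)^{m/2}$. So the two inequalities hold together with probability at most $(1-1/L)^me^{Cd/L^{15}}\le1/L$. Hence
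\[
S_{\{\mu\}}(r')\le\mu\{\D_\mu(r)\ge d-m\}+C/L .
\]
Since $\D_\mu$ is non-decreasing, the theorem follows. \hfill$\Box$

\subsection*{B.3 Proofs for Section \ref{s3}}
By (F1) and the Cram\'er--Rao inequality, $r^2/(1+r^2)\le r^2I(r)\le1$. The quotient in the definition of $\kappa$ is an average of $x^2I(x)$ over $[a,b]$, and $I$ is non-increasing. Hence
\begin{equation}\label{kap}
\inf_{b\ge r}b^2I(b)\le\kappa(r)\le\sup_{a\le r}a^2I(a),\qquad\kappa(r)\le\kappa(\lambda r)\le\lambda^2\kappa(r)\quad\text{for }\lambda\ge1 .
\end{equation}

We also need the bound $h'(r)=rI(r)\le CV$. Let $u$ be the convolution of the indicator of an interval with $\mathcal N(0,r^2)$. Then $\int u'^2/u\le C/r$. For intervals shorter than $r$ this follows from (F1). For longer ones, rescale to $r=1$ with left endpoint $0$, and note that $|u'|\le\varphi$ and $u\ge c\Phi$ to the left of the midpoint. Now $f$ is the integral of the indicators of its level sets, and the number of intervals in these sets integrates to $V/2$. Since $u\mapsto\int u'^2/u$ is subadditive and homogeneous, $I(r)\le CV/r$.

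\paragraph{Proof of Corollary \ref{iid}.}
Observations can be discarded, so we may assume that $d/2\le n\kappa(r)\le2d$. Then $n\le e^{CL}$. Put $\sigma=e^{-L}/(nV)$ and $\mu=(f*\mathcal N(0,\sigma^2))^{\otimes n}$. This law is within $e^{-L}$ of $f^{\otimes n}$ in total variation, and (A2)--(A3) hold with $CL$ in place of $L$. Also $|\E U(b)-nh(b)|\le1$ for all $b$. We claim that, with probability at least $1-C/L$,
\begin{equation}\label{claim}
\D_\mu((1+1/L)r)\ge(1-C/L)\,n\kappa(r),\qquad\D_\mu((1-1/L)r)\le(1+C/L)\,n\kappa(r).
\end{equation}
The corollary follows from Theorems \ref{main} and \ref{est}, by applying \eqref{claim} at the radii $(1\pm C/L)r$ and using \eqref{kap}.

Put $\theta=(1-1/L)\kappa(r)$ for the first inequality and $\theta=(1+1/L)\kappa(r)$ for the second. If $\theta>1-1/L$, the second inequality follows from $\D_\mu\le n$, so assume $\theta\le1-1/L$. The function $h(x)-\theta\log x$ tends to infinity at $0$ and at $\infty$. By the definition of $\kappa$, it has a minimizer $a\le r$ in the first case and $a>r$ in the second. Since $a^2I(a)=\theta$, we have $e^{-CL}\le a\le\sqrt L$. In view of \eqref{UD}, it suffices to prove that
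\begin{equation}\label{support}
U(b)-U(a)\ge n\theta\log(b/a)-Cd/L^2\qquad\text{for all }b>0 .
\end{equation}

By Lemma \ref{pot}(c), only $|\log b|\le CL$ matters. By Lemma \ref{pot}(b), we may further restrict to the $CL^3$ points $b=ae^{j/L^2}$ in this range. For such $b$, the difference $U(b)-U(a)$ is a sum of $n$ i.i.d.\ terms, and its mean satisfies $M_b\ge M_b^0:=n\theta\log(b/a)-2$.

Up to a common sign, each term $w$ satisfies $\E e^{-w}\le1$ by \eqref{w}. It also satisfies $w\le|\log(b/a)|\le CL$, by Lemma \ref{pot}(a) in dimension one. By (F3), the variance of the sum is at most $CL|M_b|$. Chebyshev's inequality and a union bound give, with probability at least $1-C/L$ and for all these $b$,
\[
U(b)-U(a)\ge M_b-L^3\sqrt{|M_b|}\ge M_b^0-L^3\sqrt{|M_b^0|}-L^6 .
\]
As $|M_b^0|\le CdL$, this proves \eqref{support}. \hfill$\Box$

\paragraph{Proof of Proposition \ref{gain}.}
(i) The bounds, and equality for Gaussian $f$, follow from \eqref{kap}. For other $f$, the Cram\'er--Rao inequality is strict for every $b>0$. Since $b^2I(b)$ is continuous and tends to $1$ at infinity, $\inf_{b\ge r}b^2I(b)>r^2/(1+r^2)$.

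(ii) For $r<r_0$, \eqref{kap} gives
\[
\min\{r^2I(r_0),\ r_0^2/(1+r_0^2)\}\le\kappa(r)\le r^2I(0).
\]
Let $r\to0$ and then $r_0\to0$. By lower semicontinuity of the Fisher information, $I(r_0)\to I(0)$.

(iii) The smoothed density at $x-1$ is $e^{r^2/2-x}\Phi(x/r-r)$. Its score is $-1+\varphi(z)/(r\Phi(z))$, with $z=x/r-r$, and has mean zero. Hence
\[
r^2I(r)=re^{-r^2/2}\int e^{-rz}\frac{\varphi(z)^2}{\Phi(z)}\,dz-r^2\sim c_*r ,
\]
and \eqref{kap} gives the claim.

(iv) In both families, the standard deviation $a$ of the absolute value of the error tends to $0$. Conditioning on the sign of the error gives $h(a)\le\log2+\frac12\log(4\pi ea^2)$, while $h(b)\ge\frac12\log(2\pi eb^2)$. So $\kappa(r)\ge1-C/\log(r/a)\to1$. \hfill$\Box$

\paragraph{Proof of Corollary \ref{erg}.}
Take $L=d^{1/300}$, so that (A2) and (A3) hold for large $n$. The bound on the Fisher information makes $\bar h$ finite and continuous on $[0,\infty)$. The Shannon--McMillan--Breiman theorem for densities \cite{Barron} states that, for a stationary ergodic sequence with finite variance and finite entropy rate, $-1/n$ times the joint log-density converges to that rate in $L^1$. Taking conditional expectations, $U(r)/n\to\bar h(r)$ in probability for each $r\ge0$.

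Apply Lemma \ref{pot}(b) on a fine finite grid containing $0$, and Lemma \ref{pot}(a) for large radii. For any neighbourhood of $r_\theta$ and any $k$ with $k/n\to\theta$, this shows that, with probability tending to one,
\[
U(b)-k\log b>U(r_\theta)-k\log r_\theta\qquad\text{for all $b$ outside the neighbourhood.}
\]
By \eqref{UD}, $\D_\mu(r)\ge k$ for fixed $r>r_\theta$, and $\D_\mu(r)\le k$ for fixed $r<r_\theta$. Take $k=(1\pm2\delta)d$ and apply Theorem \ref{main}. \hfill$\Box$

\end{document}
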